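\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\Mdim}{\mathrm{Mdim}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Sumsets and limits of binary strings of finite VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subset $D$ of an abelian group can be read as a binary string, and its mask dimension is the VC dimension of the relation $x+y\in D$. We show that a bound on this dimension forces additive structure, with no assumption of density or small doubling. If $n\geq d\geq 1$ and the nonempty set $nA-nA$ has mask dimension at most $d$, then $2nA-2nA$ is a $K$-approximate subgroup, where $K$ depends only on $d$. A set of integers of mask dimension at most $d$ which contains a sum of $d+1$ infinite sets contains arbitrarily long arithmetic progressions. Every $(d+1)$-fold limit of a bi-infinite string of mask dimension at most $d$ is a limit of a recurrent string in its orbit closure. In the last two statements $d+1$ is optimal when $d\geq 2$. Finally, in an expansion of $(\Z,+)$ of dp-rank at most $d$, the set $2dA-2dA$ has bounded gaps for every infinite definable $A$.
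\end{abstract}

\section{Introduction}

A bi-infinite binary string is the same thing as a set $D$ of integers. One way to measure its complexity is to fix finitely many positions, slide them along the string, and record the patterns that appear. Johnson \cite{Johnson} calls the largest number of positions on which all patterns appear the \textit{mask dimension} of the string. It is the VC dimension of the family of translates of $D$, and it makes sense in any abelian group. In dynamics the strings of finite mask dimension are called null, and the associated counting function is the maximal pattern complexity of Kamae and Zamboni \cite{KZ}.

The examples in \cite{Johnson} suggest a dichotomy. Sidon sets, which have almost no additive structure, have small dimension. So do subgroups and periodic sets, which have a great deal. The Cantor string lies in between. It contains sums of arbitrarily many infinite sets but does not resemble a group, and its dimension is infinite. The purpose of this paper is to prove that the dichotomy is real. Roughly speaking, a set of mask dimension $d$ has room for $d$ independent summands, and any further summand must behave like a group.

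There is a substantial literature on sets of bounded VC dimension in groups. The regularity theorems of Alon, Fox and Zhao \cite{AFZ}, Sisask \cite{Sisask}, and Conant, Pillay and Terry \cite{CPT} describe such sets up to an error of small density. The theorems of Conant and Pillay \cite{CPapprox} and of Conant and Terry \cite{CT} also reach sparse finite sets, under the hypothesis that their sumsets grow slowly. In our main result slow growth is the conclusion, and the sets may be finite or infinite.

On the dynamical side, Huang, Li, Shao and Ye \cite{HLSY} proved that a minimal null system is an almost one-to-one extension of a group rotation. Le, Pavlov and Schlortt \cite{LPS} described the recurrent strings whose pattern complexity grows linearly, and the nonrecurrent strings of least pattern complexity. Our result on limits concerns the nonrecurrent part of an orbit closure, and holds in every finite dimension.

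\subsection{The plan of this paper}

Section \ref{Sarrays} contains the definitions and the lemma on which everything else rests (Lemma \ref{Lkey}). Section \ref{Sexamples} studies sums of $k$ sparse sets, which are the extremal examples.

Section \ref{Ssums} contains the main result, Theorem \ref{Tcover}. If $D$ has mask dimension at most $d$ and contains $dA-dA$, then $mA-mA$ is covered by a number of translates of $D-D$ that depends only on $d$ and $m$. It follows that if $nA-nA$ has mask dimension at most $d$ for some $n\geq d$, then $2nA-2nA$ is an approximate subgroup (Corollary \ref{Capprox}). Theorem \ref{Tprog} finds long progressions in any set of integers of mask dimension at most $d$ that contains a sum of $d+1$ large sets. The constants in both theorems come from compactness, and we give no values for them.

In Section \ref{Slimits} we show that taking limits $d+1$ times always leads into the orbit closure of a recurrent string (Theorem \ref{Tlimits}). We obtain recurrence only. We do not prove that this string is uniformly recurrent.

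Section \ref{Smt} applies the method to abelian groups of finite dp-rank, and compares the outcome with what is known about expansions of $(\Z,+)$.

\section{From strings to arrays}\label{Sarrays}

Throughout, $G$ is an abelian group and $d$ is a positive integer. A \textit{string} is a function $S:G\to\{0,1\}$, and we identify a subset of $G$ with its indicator string. We write $[n]=\{1,\ldots,n\}$, and $nA=A+\cdots+A$ with $n$ summands.

For a finite $W\subseteq G$, the \textit{patterns} of $S$ on $W$ are the functions $w\mapsto S(s+w)$, where $s\in G$. The set $W$ is \textit{shattered} if there are $2^{|W|}$ patterns, and $\Mdim(S)$ is the supremum of the sizes of the shattered sets. Let $m_S(n)$ be the largest number of patterns on a set of at most $n$ elements. By the Sauer--Shelah lemma \cite{Sauer,Shelah72}, if $\Mdim(S)\leq d$ then $m_S(n)\leq\sum_{i\leq d}\binom{n}{i}$.

It is convenient to work with a weaker hypothesis than a bound on mask dimension.

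\begin{definition}
A $k\times n$ \emph{array} for $S$ consists of elements $t_{ij},t'_{ij}\in G$, for $i\in[k]$ and $j\in[n]$, together with an element $s_\eta\in G$ for each $\eta\in[n]^k$, such that
$$S(s_\eta+t_{ij})\neq S(s_\eta+t'_{ij})\iff j=\eta_i.$$
The \emph{rank} $\rk(S)$ is the supremum of those $k$ for which $S$ has a $k\times n$ array for every $n$.
\end{definition}

An array is a finite piece of an ict-pattern in the sense of Shelah \cite{ShelahSD}. The next lemma is the usual comparison between such patterns and VC density (see \cite{DGL,ADHMS}).

\begin{lemma}\label{Lrank}
If $\Mdim(S)\leq d$, or more generally if $m_S(n)=o(n^{d+1})$, then $\rk(S)\leq d$.
\end{lemma}
\begin{proof}
In a $k\times n$ array, the $n^k$ elements $s_\eta$ give different patterns on the set of all $t_{ij}$ and $t'_{ij}$. Thus $m_S(2kn)\geq n^k$.
\end{proof}

We say that $T$ is a \textit{limit} of $S$ if for every finite $W\subseteq G$ there are infinitely many $c\in G$ such that $S(c+w)=T(w)$ for all $w\in W$. When $G=\Z$, this says that every finite substring of $T$ occurs at infinitely many places in $S$. A string is \textit{recurrent} if it is a limit of itself. A \textit{$k$-fold limit} of $S$ is the last term of a sequence $S=S_0,S_1,\ldots,S_k$ in which each term is a limit of the one before.

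\subsection{Limits along ultrafilters}

We use the standard semigroup of ultrafilters on $G$; see \cite{HS}. Let $\mathcal{U}$ be an ultrafilter on a set $I$. A statement holds \textit{almost surely} if it holds on a member of $\mathcal{U}$. Finitely many almost sure statements can therefore be satisfied at once. The \textit{law} of a function $y$ on $I$ is the ultrafilter $\langle y\rangle=\{E: y^{-1}(E)\in\mathcal{U}\}$ on its target.

The product $\mathcal{U}\otimes\mathcal{V}$ is the ultrafilter along which the limit of a $\{0,1\}$-valued function $f$ is $\lim_{a\to\mathcal{U}}\lim_{b\to\mathcal{V}}f(a,b)$. This product is associative, and the order of the factors matters. Forgetting some coordinates of a product leaves the product of the remaining factors, in the same order.

For ultrafilters $p,q$ on $G$, let $pq$ be the law of $c+c'$ when $(c,c')$ has law $p\otimes q$. This operation is associative. Its identity, which is also the empty product, is the principal ultrafilter at $0$. A product is nonprincipal as soon as one of its factors is. Ultrafilters act on strings by
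$$(pS)(g)=\lim_{c\to p}S(g+c),$$
and $(pq)S=p(qS)$. The limits of $S$ are exactly the strings $pS$ with $p$ nonprincipal.

Finally, let $u_p$ be the law of $c'-c$ when $(c,c')$ has law $p\otimes p$. It is nonprincipal if $p$ is.

\begin{definition}
Fix a string $S$, and let $L,R,p$ be ultrafilters on $G$. We say that $(L,R)$ \emph{absorbs} $p$ if
$$L\,\langle y+a-a'\rangle\,R\,S=L\,\langle y\rangle\,R\,S$$
for every set $I$ with an ultrafilter, and all functions $y,a,a':I\to G$ such that $\langle a\rangle=\langle a'\rangle=p$.
\end{definition}

No independence between $y$, $a$ and $a'$ is assumed here. This freedom is what makes Theorem \ref{Tcover} possible.

\begin{lemma}\label{Labsorb}
The following hold.
\begin{enumerate}
\item If $(L,R)$ absorbs $u_p$, then it absorbs $p$.
\item If $(L,R)$ absorbs $p$, then $L\,u_p\,w\,RS=L\,w\,RS=L\,w\,u_p\,RS$ for every ultrafilter $w$ on $G$.
\end{enumerate}
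\end{lemma}
\begin{proof}
For (1), let $y,a,a'$ be functions on $(I,\mathcal{U})$ with $\langle a\rangle=\langle a'\rangle=p$. Regard them as functions on $(I\times G,\mathcal{U}\otimes p)$, and let $c$ be the new coordinate. Both $(a,c)$ and $(a',c)$ have law $p\otimes p$. Hence $c-a'$ and $c-a$ both have law $u_p$, and their difference is $a-a'$.

For (2), each of $u_pw$ and $wu_p$ is the law of a function $y+c'-c$, where $\langle y\rangle=w$ and $\langle c\rangle=\langle c'\rangle=p$.
\end{proof}

The next lemma adapts two ideas from model theory. One is that a single element can disturb only boundedly many of a family of mutually indiscernible sequences \cite{KOU}. The other is to combine one element from each row of an array by the group operation, as in proofs of chain conditions \cite{BS,KS}.

\begin{lemma}\label{Lkey}
Suppose $\rk(S)\leq d$, and let $p_1,\ldots,p_m$ be ultrafilters on $G$. Put $L_i=p_1\cdots p_{i-1}$ and $R_i=p_{i+1}\cdots p_m$. Then $(L_i,R_i)$ absorbs $p_i$ for all but at most $d$ indexes $i$.
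\end{lemma}
\begin{proof}
Call $i$ \textit{bad} if $(L_i,R_i)$ does not absorb $p_i$. We will build arrays with one row for each bad index. For an ultrafilter $w$ on $G$, write
$$F_i(w)=(L_i\,w\,R_i\,S)(0).$$

Let $i$ be bad. There are functions $y,a,a'$ with $\langle a\rangle=\langle a'\rangle=p_i$, and an element $g\in G$, such that $L_i\langle y+a-a'\rangle R_iS$ and $L_i\langle y\rangle R_iS$ differ at $g$. Setting $z=y-a'+g$, we get
$$F_i(\langle a+z\rangle)\neq F_i(\langle a'+z\rangle).$$
Let $P$ and $P'$ be the laws of $(a,z)$ and $(a',z)$ on $G^2$. Under both of them the first coordinate has law $p_i$ and the second has law $r_i=\langle z\rangle$.

For $E\in P$ and $E'\in P'$, consider the set
$$\{(c,t,t')\in G^3:(c,t)\in E,\ (c,t')\in E'\}.$$
It is nonempty, since the projections of $E$ and $E'$ to the first coordinate both belong to $p_i$ and therefore meet. The family of these sets is closed under finite intersections, so it extends to an ultrafilter $Q_i$ on $G^3$. Under $Q_i$ the pair $(c,t)$ has law $P$ and the pair $(c,t')$ has law $P'$. Consequently
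\begin{equation}\label{Ebad}
\langle c\rangle=p_i,\qquad \langle t\rangle=\langle t'\rangle=r_i,\qquad F_i(\langle c+t\rangle)\neq F_i(\langle c+t'\rangle).
\end{equation}
If $i$ is not bad, let $Q_i$ be the law of $(c,0,0)$, where $c$ has law $p_i$.

Now fix $n$. Take variables $(c_{ij},t_{ij},t'_{ij})$ for $i\in[m]$ and $j\in[n]$, listed in lexicographic order, with joint law
$$Q_1^{\otimes n}\otimes\cdots\otimes Q_m^{\otimes n}.$$
For $\eta\in[n]^m$ put $s_\eta=c_{1\eta_1}+\cdots+c_{m\eta_m}$. Let $i$ be bad. Forgetting the variables that do not occur, we find that almost surely
$$S(s_\eta+t_{ij})=
\begin{cases}
F_i(r_i\,p_i)&\text{if } j<\eta_i,\\
F_i(\langle c+t\rangle)&\text{if } j=\eta_i,\\
F_i(p_i\,r_i)&\text{if } j>\eta_i.
\end{cases}$$
The same formula holds for $S(s_\eta+t'_{ij})$, with $t'$ in place of $t$ in the middle line. By (\ref{Ebad}), almost surely the two values differ exactly when $j=\eta_i$.

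There are finitely many triples $(\eta,i,j)$, so one choice of the variables satisfies all of these conditions. Fixing $\eta_i=1$ at the indexes that are not bad, we obtain a $k\times n$ array, where $k$ is the number of bad indexes. As $n$ was arbitrary, $k\leq d$.
\end{proof}

\section{Sums of sparse sets}\label{Sexamples}

Before applying Lemma \ref{Lkey} we look at the strings that show how far it can be pushed. Fix $k\geq 2$. For $i\in[k]$ let
$$B_i=\{10^{kj+i}:j=0,1,2,\ldots\}.$$
Put $D_0=\{0\}$ and $D_r=B_1+\cdots+B_r$ for $r\in[k]$, and regard these subsets of $\Z$ as bi-infinite strings.

\begin{proposition}\label{Pexample}
The following hold.
\begin{enumerate}
\item $\Mdim(D_k)\leq k$.
\item $D_k$ contains no arithmetic progression of length three.
\item $D_r$ is a limit of $D_{r+1}$ for $0\leq r<k$.
\item The only recurrent limit of $D_k$ is the zero string.
\end{enumerate}
\end{proposition}
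\begin{proof}
Each $a\in D_k$ is uniquely a sum $a_1+\cdots+a_k$ with $a_i\in B_i$. Let $J(a,b)=\{i:a_i\neq b_i\}$. We first check that for $a,b,a'\in D_k$,
\begin{equation}\label{EJ}
a'+b-a\in D_k\iff J(a,b)\cap J(a,a')=\emptyset.
\end{equation}
If the two sets are disjoint, then each $a'_i+b_i-a_i$ equals $a'_i$ or $b_i$. Conversely, suppose $a+b'=a'+b$ with $b'\in D_k$. No carries occur in these decimal additions, so each $a_i$ equals $a'_i$ or $b_i$.

(1) Suppose $\{t_0,\ldots,t_k\}$ is a shattered set of size $k+1$. Choose $s$ so that every $a^j=s+t_j$ lies in $D_k$, and let $J_j=J(a^0,a^j)$. Given $j\in[k]$, choose $s'$ so that $s'+t_l\in D_k$ exactly when $l\neq j$. Apply (\ref{EJ}) with $a=a^0$, $b=a^l$ and $a'=s'+t_0$. It shows that $J(a^0,a')$ meets $J_j$ and misses every other $J_l$.

Thus each of $J_1,\ldots,J_k\subseteq[k]$ has an element belonging to none of the others, so they are $k$ different singletons. It follows that $J(a^1,a^2)$ has two elements. But the same argument, with $t_1$ in the role of $t_0$, shows that $J(a^1,a^2)$ is a singleton.

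(2) Take $a'=b$ in (\ref{EJ}).

(3) Let $c\in B_{r+1}$ and $|w|<c/100$. If $w<0$ then $c+w$ has a digit $9$. If $w\geq 0$ then $c+w$ has the nonzero digits of $w$ and one further digit $1$. In both cases $c+w\in D_{r+1}$ iff $w\in D_r$.

(4) Every finite subset of a recurrent string reappears in it after some nonzero translation. Suppose $D_k$ has a nonzero recurrent limit. By induction, $D_k$ then contains a set $a+\{0,h_1\}+\cdots+\{0,h_{k+1}\}$ with all $h_j\neq 0$. By (\ref{EJ}), the sets $J(a,a+h_j)$ are $k+1$ disjoint nonempty subsets of $[k]$, which is impossible.
\end{proof}

\section{VC dimension and sumsets}\label{Ssums}

A set $\Lambda\subseteq G$ is a \textit{$K$-approximate subgroup} if $0\in\Lambda=-\Lambda$ and $\Lambda+\Lambda$ is covered by $K$ translates of $\Lambda$. It is an \textit{approximate subgroup} if this holds for some finite $K$.

\subsection{The growth of sumsets}

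\begin{proposition}\label{Pcover}
Let $A,D\subseteq G$, with $A$ nonempty. Suppose that $dA-dA\subseteq D$ and $\rk(D)\leq d$. Then for every $m\geq 1$, finitely many translates of $D-D$ cover $mA-mA$.
\end{proposition}
\begin{proof}
Let $S$ be the indicator string of $D$.

\textit{Step 1.} We claim that if $q_1,\ldots,q_r$ are ultrafilters containing $A$, then
\begin{equation}\label{Eone}
(u_{q_1}\cdots u_{q_r}S)(0)=1.
\end{equation}
For $r\leq d$ this holds because $rA-rA\subseteq dA-dA\subseteq D$. Suppose $r>d$. By Lemma \ref{Lkey}, some factor $u_{q_i}$ is absorbed by the products to its left and right. By Lemma \ref{Labsorb}, with $w$ the identity, deleting this factor does not change the string. The claim follows by induction.

\textit{Step 2.} Put $M=2m$. For $\bar a\in A^M$ let $\sigma(\bar a)=\sum_j\epsilon_ja_j$, where $\epsilon_j=1$ for $j\leq m$ and $\epsilon_j=-1$ for $j>m$. Let $P$ be any ultrafilter on $A^M$, and let $(\bar a,\bar a')$ have law $P\otimes P$. We claim that almost surely
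\begin{equation}\label{Ediff}
\sigma(\bar a)-\sigma(\bar a')\in D-D.
\end{equation}

Let $p_j$ be the common law of $a_j$ and $a'_j$. Write $u_j=u_{p_j}$ and $V=u_1\cdots u_M$. Apply Lemma \ref{Lkey} to the $(d+1)M$ factors of $V^{d+1}$. At most $d$ of them fail to be absorbed, so in one of the copies of $V$ every factor is absorbed. Write $V^{d+1}=LVR$, where the middle $V$ is this copy, and put
$$L_j=L\,u_1\cdots u_{j-1},\qquad R_j=u_{j+1}\cdots u_M\,R.$$
By Lemma \ref{Labsorb}(1), $(L_j,R_j)$ absorbs $p_j$ for every $j\in[M]$.

Let $y_j=\sum_{l\geq j}\epsilon_l(a_l-a'_l)$, so that $y_1=\sigma(\bar a)-\sigma(\bar a')$ and $y_{M+1}=0$. We now move $y_1$ across $V$, removing one of its terms at each factor. For $j\in[M]$ we have
$$L_j\langle y_j\rangle u_jR_jS=L_j\langle y_j\rangle R_jS=L_j\langle y_{j+1}\rangle R_jS=L_ju_j\langle y_{j+1}\rangle R_jS.$$
The middle equality is the definition of absorption, and the other two are Lemma \ref{Labsorb}(2). For $j<M$, the last expression for $j$ is the first expression for $j+1$. Therefore
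$$L\langle y_1\rangle VR\,S=LVR\,S,$$
and by (\ref{Eone}) both sides take the value $1$ at $0$.

Let $(\lambda,y,\rho)$ have law $L\otimes\langle y_1\rangle\otimes VR$. We have shown that almost surely $\lambda+y+\rho\in D$ and $\lambda+\rho\in D$. Hence $y\in D-D$ almost surely, which is (\ref{Ediff}).

\textit{Step 3.} For $g\in G$ let $E_g=\{\bar a'\in A^M:\sigma(\bar a')\in g+D-D\}$. By (\ref{Ediff}), every ultrafilter $P$ on $A^M$ contains $E_{\sigma(\bar a)}$ for some $\bar a$. So the complements of the sets $E_g$ do not have the finite intersection property. Thus finitely many of the $E_g$ cover $A^M$, and the corresponding translates of $D-D$ cover $mA-mA$.
\end{proof}

\begin{theorem}\label{Tcover}
For all $d,m\geq 1$ there is a constant $K(d,m)$ with the following property. Let $A$ and $D$ be nonempty subsets of an abelian group, with $dA-dA\subseteq D$ and $\Mdim(D)\leq d$. Then $K(d,m)$ translates of $D-D$ cover $mA-mA$.
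\end{theorem}
\begin{proof}
The hypotheses are first order in the language of abelian groups with predicates for $A$ and $D$. So is the statement that no $K$ translates of $D-D$ cover $mA-mA$, for each fixed $K$. If there were no constant, the compactness theorem would give a model of the hypotheses in which no finite number of translates suffices. This contradicts Lemma \ref{Lrank} and Proposition \ref{Pcover}.
\end{proof}

The next lemma is the simplest case of a theorem of Fish \cite{Fish}.

\begin{lemma}\label{Lgaps}
An infinite approximate subgroup $\Lambda$ of $\Z$ has bounded gaps.
\end{lemma}
\begin{proof}
Suppose $\Lambda+\Lambda\subseteq\Lambda+[-C,C]$, and choose $g\in\Lambda$ with $g>C$. For each $x\in\Lambda$ there is $x'\in\Lambda$ within distance $C$ of $x+g$. Then $x<x'\leq x+g+C$.
\end{proof}

A \textit{coset progression} of dimension $r$ is the sum of a finite subgroup and $r$ finite arithmetic progressions. The theorem of Green and Ruzsa \cite{GR} says that a finite nonempty set $X$ in an abelian group with $|X+X|\leq K|X|$ lies in a coset progression of dimension at most $r$ and size at most $C|X|$, where $r$ and $C$ depend only on $K$.

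\begin{corollary}\label{Capprox}
Let $A$ be a nonempty subset of an abelian group, and suppose that $\Mdim(nA-nA)\leq d$ for some $n\geq d$. Put $\Lambda=2nA-2nA$.
\begin{enumerate}
\item $\Lambda$ is a $K(d,8d)$-approximate subgroup.
\item If $A$ is finite, then $\Lambda$ lies in a coset progression of dimension at most $r$ and size at most $C|\Lambda|$, where $r$ and $C$ depend only on $d$.
\item If $A$ is an infinite subset of $\Z$, then $\Lambda$ has bounded gaps.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $D=nA-nA$ and $A'=\lfloor n/d\rfloor A$. Then $dA'-dA'\subseteq D$ and $D-D=\Lambda$. Since $n\leq 2d\lfloor n/d\rfloor$, we also have $\Lambda+\Lambda\subseteq 8dA'-8dA'$. Now (1) is Theorem \ref{Tcover} applied to $A'$ and $D$. The Green--Ruzsa theorem gives (2), and Lemma \ref{Lgaps} gives (3).
\end{proof}

\textbf{Example}: Let $A\subseteq\Z$ be infinite, and suppose that none of the sets $mA-mA$ has bounded gaps. Then $\Mdim(nA-nA)>n$ for every $n\geq 1$. This requires no information about the additive relations that hold in $A$.

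\subsection{Sums of $d+1$ sets}

\begin{theorem}\label{Tprog}
For all $d,n\geq 1$ there is $N$ with the following property. Let $D$ be a subset of an abelian group with $\Mdim(D)\leq d$, and suppose that
$$B_1+\cdots+B_{d+1}\subseteq D,$$
where each $B_i$ has at least $N$ elements. Then some $B_i$ has a subset $B$ of size $n$ such that $D$ contains a translate of $nB-nB$.
\end{theorem}
\begin{proof}
By compactness, as in Theorem \ref{Tcover}, it suffices to treat the case in which all the $B_i$ are infinite. Let $S$ be the indicator string of $D$, and let $p_i$ be a nonprincipal ultrafilter containing $B_i$. Then $(p_1\cdots p_{d+1}S)(0)=1$. By Lemmas \ref{Lrank} and \ref{Lkey}, there is an index $i$ such that $(L_i,R_i)$ absorbs $p_i$.

Let $(\lambda,c,b_1,\ldots,b_n,\rho)$ have law $L_i\otimes p_i^{\otimes(n+1)}\otimes R_i$. Let $v$ be any sum of $n$ terms of the form $b_j-b_l$. Using absorption $n$ times,
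$$L_i\langle c+v\rangle R_iS=L_i\,p_i\,R_iS.$$
Hence $\lambda+c+\rho+v\in D$ almost surely. Also, almost surely the $b_j$ are distinct elements of $B_i$. There are finitely many expressions $v$, so one choice of the variables meets all these conditions. Take $B=\{b_1,\ldots,b_n\}$.
\end{proof}

If $b,b'\in B$, then $nB-nB$ contains $j(b-b')$ whenever $|j|\leq n$. So a set of integers of mask dimension at most $d$ which contains a sum of $d+1$ infinite sets contains arbitrarily long arithmetic progressions. By Proposition \ref{Pexample}(1) and (2), $d$ summands are not enough when $d\geq 2$.

\medskip
\textbf{Example}: The Cantor string is supported on the nonnegative integers with no ternary digit $1$. This set contains a sum of $k$ infinite sets for every $k$, and has no progression of length three. Its mask dimension is therefore infinite, as was shown by direct calculation in \cite{Johnson}.

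\section{The limits of a string of finite VC dimension}\label{Slimits}

Passing to a limit discards the substrings that occur only finitely often, and possibly many others. The strings $D_k,D_{k-1},\ldots,D_0$ show that this can be repeated many times without any recurrence appearing. The mask dimension bounds the number of repetitions.

\begin{theorem}\label{Tlimits}
Let $S$ be a string on an abelian group with $\Mdim(S)\leq d$, or more generally with $\rk(S)\leq d$. For every $(d+1)$-fold limit $T$ of $S$ there is a recurrent string $Z$ such that $Z$ is a limit of $S$ and $T$ is a limit of $Z$.

For each $d\geq 2$ there is a string on $\Z$ of mask dimension $d$ for which this conclusion fails for some $d$-fold limit.
\end{theorem}
\begin{proof}
Write $T=p_1\cdots p_{d+1}S$ with all $p_i$ nonprincipal. By Lemma \ref{Lkey}, there is an index $i$ such that $(L_i,R_i)$ absorbs $p_i$. Put
$$u=u_{p_i},\qquad w=p_iR_i,\qquad Z=u^dwS.$$
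The ultrafilter $u^dw$ is nonprincipal, so $Z$ is a limit of $S$.

Apply Lemma \ref{Lkey} again, this time to $d+1$ copies of $u$ followed by $w$. One of the copies of $u$ is absorbed, and by Lemma \ref{Labsorb} it can be deleted. Thus
$$uZ=u^{d+1}wS=u^dwS=Z.$$
Since $u$ is nonprincipal, $Z$ is recurrent.

Finally, $d$ applications of Lemma \ref{Labsorb}(2) give
$$T=L_i\,p_i\,R_iS=L_i\,u^dp_i\,R_iS=L_iZ=(L_iu)Z.$$
As $L_iu$ is nonprincipal, $T$ is a limit of $Z$.

For the second assertion take $S=D_d$ from Proposition \ref{Pexample}, with $k=d$. The nonzero string $D_0$ is a $d$-fold limit of $S$, while the only recurrent limit of $S$ is zero. We know that $\Mdim(S)\leq d$, and the first assertion rules out a smaller value.
\end{proof}

A bi-infinite string is \textit{uniformly recurrent} if each of its finite substrings occurs with bounded gaps. Equivalently, its orbit closure under the shift is minimal.

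\begin{corollary}\label{Cchain}
Let $S$ be a bi-infinite string with $\Mdim(S)\leq d$, and let $X_0$ be its orbit closure. Suppose that every recurrent limit of $S$ is uniformly recurrent, as is the case when $X_0$ is countable. Then every $(d+1)$-fold limit of $S$ is uniformly recurrent, and every chain of orbit closures $X_0\supsetneq X_1\supsetneq\cdots\supsetneq X_r$ has $r\leq d+1$.
\end{corollary}
\begin{proof}
The orbit closure of a nonperiodic recurrent string has no isolated points, so it is uncountable. This justifies the remark about countable $X_0$.

Limits of uniformly recurrent strings are uniformly recurrent, so the first claim follows from Theorem \ref{Tlimits}. In a chain as above, a string generating $X_{j+1}$ lies in $X_j$ but is not a shift of a string generating $X_j$. It is therefore a limit of that string. If $r\geq d+1$, it follows that $X_{d+1}$ is minimal, and the chain ends there.
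\end{proof}

For $d\geq 2$ the strings $D_d,\ldots,D_0$, followed by the zero string, attain $r=d+1$. Whether the extra hypothesis in Corollary \ref{Cchain} is automatic is a version of the question, discussed in \cite{LPS}, of whether a recurrent null sequence must be uniformly recurrent. We do not settle that question here.

\section{Model theory and generalizations}\label{Smt}

Suppose that $G$ is definable in some first order structure. An \textit{ict-pattern} of depth $k$ in $G$ consists of formulas $\psi_i(x;y)$ and parameters $b_{ij}$ from an elementary extension, for $i\in[k]$ and $j\in\mathbb{N}$. It is required that for every $\eta\in\mathbb{N}^k$, the conditions
$$x\in G,\qquad \psi_i(x;b_{ij})\text{ for }j=\eta_i,\qquad \neg\psi_i(x;b_{ij})\text{ for }j\neq\eta_i$$
are jointly consistent. The group $G$ has \textit{dp-rank} at most $d$ if it has no ict-pattern of depth $d+1$ \cite{KOU}.

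\begin{theorem}\label{Tdp}
Let $G$ be an abelian group of dp-rank at most $d$, possibly with additional structure. Then $2dA-2dA$ is an approximate subgroup for every nonempty definable $A\subseteq G$.
\end{theorem}
\begin{proof}
The set $D=dA-dA$ is definable. Suppose it has a $(d+1)\times n$ array for every $n$. Then compactness gives an ict-pattern of depth $d+1$, in which each row uses the formula
$$\neg\big(x+t\in D\leftrightarrow x+t'\in D\big).$$
Hence $\rk(D)\leq d$. Now apply Proposition \ref{Pcover} with $m=4d$.
\end{proof}

\begin{corollary}\label{Cdp}
Let $A\subseteq\Z$ be infinite and definable in an expansion of $(\Z,+)$ of dp-rank at most $d$. The following hold.
\begin{enumerate}
\item $2dA-2dA$ has bounded gaps.
\item For some $m$, the set $mA-mA$ is a subgroup of finite index in $\Z$.
\item There is $c>0$ such that for every $q\geq 1$, the set $A$ meets at least $cq^{1/(4d)}$ residue classes modulo $q$.
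\end{enumerate}
\end{corollary}
\begin{proof}
Let $\Lambda=2dA-2dA$. Statement (1) follows from Theorem \ref{Tdp} and Lemma \ref{Lgaps}.

Let $H$ be the subgroup generated by $A-A$. By (1), $H=\Lambda+F$ for a finite $F\subseteq H$. Since $F$ lies in $lA-lA$ for some $l$, this gives (2).

If the gaps of $\Lambda$ are at most $g$, then $\Lambda$ meets at least $q/g$ residue classes modulo $q$. If $A$ meets $\nu$ classes, then $\Lambda$ meets at most $\nu^{4d}$. This gives (3).
\end{proof}

Finite dp-rank cannot be replaced by NIP here, or even by superstability. The expansion of $(\Z,+)$ by a predicate for the powers of two is superstable \cite{Poizat,PS}, and the powers of two meet only $r+1$ classes modulo $2^r$.

\subsection{Model theoretic connections}

Sharper conclusions than Corollary \ref{Cdp} are known under additional hypotheses. Conant and Pillay \cite{CPstable} proved that $(\Z,+)$ has no proper stable expansion of finite dp-rank. Dolich and Goodrick \cite{DG} proved that $(\Z,+,<)$ has no proper strong expansion. Their work also extracts arithmetic progressions from the absence of suitable patterns, and in that respect it is a precursor of Theorem \ref{Tprog}. Alouf \cite{Alouf} has studied the case of dp-rank one. Corollary \ref{Cdp} applies in every finite rank, and needs neither stability nor an order.

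Theorems \ref{Tcover}, \ref{Tprog} and \ref{Tlimits} concern the single relation $P(x+y)$, which is the point of view proposed in \cite{Johnson}. They place no restriction on the rest of the structure. The thresholds in the last two are exact for $d\geq 2$. We have not determined the best threshold in the first.

\medskip
\textbf{Question}: Suppose that $A$ is an infinite set of integers and $\Mdim(kA)<k$ for some $k$. Must some $mA-mA$ have bounded gaps?

\end{document}
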